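\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Jc}{\mathcal{J}}
\DeclareMathOperator{\spn}{span}

\title{A short proof of exact leverage score sampling\\ for Kronecker lower subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage scores indicate which rows of a large least squares problem are worth keeping, but computing them can cost as much as solving the problem. Malik, Xu, Cheng, Becker, Doostan and Narayan showed that, for a lower column subset of a Kronecker product, the leverage score distribution can be sampled exactly from the QR decompositions of the factors. This note gives a two-paragraph proof of their theorem. The factors are orthonormalized one at a time, and each replacement preserves the column space because a lower set meets every coordinate line in an initial segment. No multi-index expansion, rank formula or dimension count is needed. The same argument covers rank-deficient factors.
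\end{abstract}

\noindent\textbf{Keywords:} Leverage score sampling, Kronecker product, Lower sets, Least squares

\section{Introduction}
\label{sec:intro}

A tall least squares problem
\begin{equation*}
  \min_{\bm x\in\mathbb R^N}\|\bm A\bm x-\bm b\|_2,
  \qquad \bm A\in\mathbb R^{M\times N},\quad \bm b\in\mathbb R^M,
\end{equation*}
can be solved approximately from a small, reweighted random sample of its rows. If the rows are drawn in proportion to the leverage scores of $\bm A$, the number needed for a nearly optimal residual does not depend on $M$ \cite{drineas2006}. The obstacle is that the scores are usually read off from an orthonormal basis of the column space, which takes $\mathcal O(MN^2)$ operations to compute.

Malik et al.\ \cite{malik2022} removed this obstacle for matrices made of the columns of $\bm A^{(1)}\otimes\cdots\otimes\bm A^{(D)}$ whose multi-indices form a lower set. Such matrices occur in polynomial approximation on tensor grids. Their sampler chooses a column at random and then makes one independent draw per factor. Their main result \cite[Theorem~3.2]{malik2022} says that its output follows the leverage score distribution exactly. The purpose of this note is to simplify the proof of that result.

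\subsection{Contributions}
\label{ssec:contributions}

\begin{itemize}
  \item We prove the theorem of \cite{malik2022} in full (Theorem~\ref{thm:main}) by showing that orthonormalizing a \emph{single} factor does not change the column space. This uses only the fact that a linear map sends two lists with the same span to two lists with the same span. The proof relies on none of the cited works.
  \item The proof never uses the rank of $\bm A$. It therefore also yields an exact sampler when the factors are rank deficient (Proposition~\ref{prop:any-rank}).
\end{itemize}
The sampler, the theorem and the orthonormal basis behind it are all due to earlier authors, and the original proof is already elementary. What we add is a route to that basis with fewer ingredients.

\subsection{Related Work}
\label{ssec:related}

The substance of the theorem is the identity $\spn(\bm A)=\spn(\bm Q)$, where $\bm Q$ is built like $\bm A$ but from the orthonormalized factors. We sort earlier work by how it relates to this identity.

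\paragraph{The original proof}
Malik et al.\ \cite[Proposition~3.3]{malik2022} substitute all $D$ decompositions $\bm A^{(d)}=\bm Q^{(d)}\bm R^{(d)}$ at once. They expand each column of $\bm A$ into a $D$-fold sum, and use triangularity and the lower set property to locate the nonzero coefficients. This gives one inclusion. Equality then comes from a dimension count, which requires the further fact that $\bm A$ has full column rank. The expansion, the analysis of its coefficients, the rank fact and the dimension count are all absent from our proof. The final step, in which the formula for the scores is read as a mixture, is the same as theirs.

\paragraph{Full Kronecker products}
When all columns are kept, the leverage score distribution is the product of those of the factors \cite{cheng2016,diao2019}. In this case the span identity is the standard description of the range of a Kronecker product. One can deduce the identity for lower sets by covering them with boxes, but this leaves the multilinear expansion inside the quoted fact. Our argument does not assume the full product case and includes it.

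\paragraph{Mixture sampling for polynomial spaces}
The continuous counterpart of the leverage score distribution is the optimal sampling measure of weighted least squares \cite{cohen2017}, which is a mixture of induced distributions \cite{narayan2018}. Haji-Ali et al.\ \cite[Section~3.1]{hajiali2020} describe the two-step sampler for downward closed polynomial spaces. They take as known that the tensorized orthonormal polynomials span such a space.

\paragraph{The unidirectional principle}
Treating one coordinate direction at a time, line by line, is a standard technique in sparse grid algorithms \cite{bungartz2004,holzmuller2021}, and we borrow the idea from there. Holzm\"uller and Pfl\"uger \cite{holzmuller2021} show that, for triangular Kronecker products, restriction to a lower set commutes with multiplication and inversion; we follow the restatement in \cite[Section~4]{hojlund2026}. That calculus suggests a compact form of the original proof: $\bm A$ equals $\bm Q$ times an invertible submatrix of $\bigotimes_d\bm R^{(d)}$. A direct verification still has to find the zero pattern of this product and show that the submatrix is invertible. We apply the principle to spans, so that no multivariate change-of-basis matrix appears.

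\section{Preliminaries}
\label{sec:preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\spn(\bm A)$ for the column space of $\bm A$.

\subsection{Leverage Score Sampling}
\label{ssec:leverage}

\begin{definition}[Leverage Score Distribution]
For a nonzero real matrix $\bm A$, the leverage score of row $m$ and its sampling probability are
\begin{equation*}
  \tau_m(\bm A)=\max\bigl\{v_m^2:\ \bm v\in\spn(\bm A),\ \|\bm v\|_2=1\bigr\},
  \qquad
  p_m(\bm A)=\frac{\tau_m(\bm A)}{\sum_{\ell}\tau_\ell(\bm A)}.
\end{equation*}
\end{definition}

Suppose that $\bm Q$ has $r$ orthonormal columns and $\spn(\bm Q)=\spn(\bm A)$. The unit vectors of this space are the vectors $\bm Q\bm x$ with $\|\bm x\|_2=1$, so the Cauchy--Schwarz inequality and its equality case give $\tau_m(\bm A)=\|\bm Q_{m,:}\|_2^2$. These numbers add up to $r$, and we obtain the familiar formula
\begin{equation}\label{eq:row-norm}
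  p_m(\bm A)=\frac1r\sum_{n=1}^r Q_{m,n}^2 .
\end{equation}

\subsection{Kronecker Products and Lower Column Subsets}
\label{ssec:kronecker}

The Kronecker product $\bm v_1\otimes\cdots\otimes\bm v_D$ has entry $\prod_d[\bm v_d]_{m_d}$ in position $\bm m=(m_1,\dots,m_D)$. It is linear in each $\bm v_d$, and
$\langle\bigotimes_d\bm v_d,\bigotimes_d\bm v'_d\rangle=\prod_d\langle\bm v_d,\bm v'_d\rangle$.

\begin{definition}[Lower Subset]
A set $\Jc\subseteq[N_1]\times\cdots\times[N_D]$ is \emph{lower} if $\bm\beta\in\Jc$ whenever $\bm\alpha\in\Jc$ and $1\le\beta_d\le\alpha_d$ for all $d$.
\end{definition}

Fix a nonempty lower set $\Jc$ with $N$ elements. For $d\in[D]$, let $\bm A^{(d)}\in\mathbb R^{M_d\times N_d}$ have columns $\bm a^{(d)}_n$. The design matrix is
\begin{equation}\label{eq:A}
  \bm A=\bigl(\bm A^{(1)}\otimes\cdots\otimes\bm A^{(D)}\bigr)_{:,\Jc},
\end{equation}
that is, the matrix with one column $\bm a^{(1)}_{\alpha_1}\otimes\cdots\otimes\bm a^{(D)}_{\alpha_D}$ for each $\bm\alpha\in\Jc$.

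\section{Our Contribution: Orthonormalizing One Factor at a Time}
\label{sec:main}

We first state the sampling results and then prove them.

\subsection{Sampling Algorithm}
\label{ssec:algorithm}

As in \cite{malik2022}, let each factor have full column rank, and let $\bm A^{(d)}=\bm Q^{(d)}\bm R^{(d)}$ be any thin QR decomposition. Denote the columns of $\bm Q^{(d)}$ by $\bm q^{(d)}_n$ and its entries by $q^{(d)}_{m,n}$. These columns are orthonormal and have the Gram--Schmidt property
\begin{equation}\label{eq:prefix}
  \spn\bigl\{\bm a^{(d)}_1,\dots,\bm a^{(d)}_k\bigr\}
  =\spn\bigl\{\bm q^{(d)}_1,\dots,\bm q^{(d)}_k\bigr\},
  \qquad k\in[N_d],
\end{equation}
since the two lists are related by the leading $k\times k$ block of the invertible upper triangular matrix $\bm R^{(d)}$.

\begin{theorem}[Exactness of Two-Step Sampling; Malik et al.\ \cite{malik2022}]
\label{thm:main}
Let $\bm A$ be as in \eqref{eq:A}, with $\Jc$ lower and all factors of full column rank. Generate $\bm I=(I^{(1)},\dots,I^{(D)})$ as follows.
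\begin{enumerate}
  \item Draw $\bm\alpha$ from the uniform distribution on $\Jc$.
  \item Given $\bm\alpha$, draw $I^{(1)},\dots,I^{(D)}$ independently, with $I^{(d)}$ equal to $m\in[M_d]$ with probability $\bigl(q^{(d)}_{m,\alpha_d}\bigr)^2$.
\end{enumerate}
Then $\mathbb P[\bm I=\bm m]=p_{\bm m}(\bm A)$ for every row multi-index $\bm m$.
\end{theorem}

The theorem also handles the sets considered in \cite{malik2022} that become lower after the indices in each dimension are permuted. One reorders the columns of each factor before computing its QR decomposition, which only reorders the columns of $\bm A$.

The rank assumption can be dropped as well. For an arbitrary factor, project $\bm a^{(d)}_n$ onto the orthogonal complement of the preceding columns. Let $\bm q^{(d)}_n$ be the normalized projection if the projection is nonzero, and let $\bm q^{(d)}_n=\bm 0$ otherwise.

\begin{proposition}[Factors of Arbitrary Rank]
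\label{prop:any-rank}
Let $\bm A\ne\bm 0$ be as in \eqref{eq:A}, with $\Jc$ lower and arbitrary factors. With the vectors $\bm q^{(d)}_n$ just defined, the conclusion of Theorem~\ref{thm:main} holds if Step~1 draws uniformly from
\begin{equation*}
  \Jc_+=\bigl\{\bm\alpha\in\Jc:\ \bm q^{(d)}_{\alpha_d}\ne\bm 0\text{ for all }d\bigr\}.
\end{equation*}
\end{proposition}

\subsection{Proofs}
\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $d$, and group together the columns of $\bm A$ whose multi-indices agree outside position $d$. Because $\Jc$ is lower, each group has the form
\begin{equation*}
  \bm u\otimes\bm a^{(d)}_1\otimes\bm w,\quad\dots,\quad\bm u\otimes\bm a^{(d)}_k\otimes\bm w
\end{equation*}
for some $k$, where $\bm u$ and $\bm w$ come from the other factors (an empty product is $1$). By \eqref{eq:prefix} and the linearity of $\bm v\mapsto\bm u\otimes\bm v\otimes\bm w$, the group keeps its span when each $\bm a^{(d)}_n$ is replaced by $\bm q^{(d)}_n$. Hence, whatever the other factors are, replacing $\bm A^{(d)}$ by $\bm Q^{(d)}$ in \eqref{eq:A} preserves the column space.

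Making this replacement for $d=1,\dots,D$ in turn shows that $\bm Q=(\bm Q^{(1)}\otimes\cdots\otimes\bm Q^{(D)})_{:,\Jc}$ has the same column space as $\bm A$. Its $N$ columns are orthonormal, since columns $\bm\alpha$ and $\bm\beta$ have inner product $\prod_d\delta_{\alpha_d,\beta_d}$. So \eqref{eq:row-norm} gives
\begin{equation}\label{eq:mixture}
  p_{\bm m}(\bm A)=\sum_{\bm\alpha\in\Jc}\frac1N\prod_{d=1}^D\bigl(q^{(d)}_{m_d,\alpha_d}\bigr)^2 .
\end{equation}
The term indexed by $\bm\alpha$ is the probability that Step~1 returns $\bm\alpha$ and Step~2 returns $\bm m$, so the sum is $\mathbb P[\bm I=\bm m]$.
\end{proof}

In particular, $\operatorname{rank}(\bm A)=N$ and $p_{\bm m}(\bm A)=\tau_{\bm m}(\bm A)/N$, which is the normalization used in \cite{malik2022}. The rank, an input to the original proof, is here a consequence.

\begin{proof}[Proof of Proposition~\ref{prop:any-rank}]
By construction, $\bm a^{(d)}_k$ differs from a nonzero scalar times $\bm q^{(d)}_k$ by a combination of $\bm a^{(d)}_1,\dots,\bm a^{(d)}_{k-1}$. Thus \eqref{eq:prefix} holds by induction on $k$. The replacement argument above uses no other property of the factors, so again $\spn(\bm Q)=\spn(\bm A)$. The columns of $\bm Q$ indexed by $\Jc_+$ are orthonormal and the others vanish. Since $\bm A\neq\bm 0$, the set $\Jc_+$ is nonempty. Formula \eqref{eq:row-norm} now gives \eqref{eq:mixture} with $\Jc_+$ and $|\Jc_+|$ in place of $\Jc$ and $N$, and this is the distribution of the output.
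\end{proof}

\section{Examples}
\label{sec:examples}

Numerical tests of the sampler can be found in \cite{malik2022}. The two examples here only illustrate the proof. In both, $D=2$, multi-indices are ordered lexicographically, and
\begin{equation*}
  \bm A^{(1)}=\bm A^{(2)}=\begin{pmatrix}1&1\\0&1\end{pmatrix},
  \qquad
  \bm Q^{(1)}=\bm Q^{(2)}=\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\end{equation*}
Step~2 then returns $\bm I=\bm\alpha$, so the output is uniform on $\Jc$.

\subsection{A lower set}

For $\Jc=\{(1,1),(1,2),(2,1)\}$, the two replacements are
\begin{equation*}
  \bm A=\begin{pmatrix}1&1&1\\0&1&0\\0&0&1\\0&0&0\end{pmatrix}
  \xrightarrow{\ d=1\ }
  \begin{pmatrix}1&1&0\\0&1&0\\0&0&1\\0&0&0\end{pmatrix}
  \xrightarrow{\ d=2\ }
  \begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&0\end{pmatrix}=\bm Q .
\end{equation*}
The first acts within the group formed by columns 1 and 3, and the second within the group formed by columns 1 and 2. The leverage score distribution is $(\frac13,\frac13,\frac13,0)$, which matches the output.

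\subsection{A set with one gap}

For $\Jc=\{(1,1),(1,2),(2,2)\}$, exactly one group is not an initial segment, namely $\{(2,2)\}$ in direction $d=2$. The columns of $\bm A$ are $(1,0,0,0)^\top$, $(1,1,0,0)^\top$ and $(1,1,1,1)^\top$, so its leverage score distribution is $(\frac13,\frac13,\frac16,\frac16)$. The sampler produces $(\frac13,\frac13,0,\frac13)$. A single gap can therefore destroy exactness.

\section{Conclusion}
\label{sec:conclusion}

The Gram--Schmidt process preserves the span of each initial segment of columns, and a lower set splits into initial segments along each coordinate direction. Together, these two facts allow the factors to be orthonormalized one after another, after which the theorem of Malik et al.\ can be read off from the row norms. The argument also shows that the sampler needs only a small change when the factors do not have full column rank.

\end{document}
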